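\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{AX}{AX}
\newtheorem*{AY}{AY}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\op}{\mathrm{op}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Convergence of the backward differential deep learning scheme for BSDEs with non-differentiable drivers and payoffs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The differential learning backward dynamic programming (DLBDP) scheme of Kapllani and Teng approximates the triple $(Y,Z,\Gamma)$ of a backward stochastic differential equation (BSDE) by training neural networks on the equation and on its Malliavin derivative. Its consistency theorem requires a twice differentiable driver and terminal condition. We prove a stronger estimate without these requirements. The driver may be any difference of Lipschitz convex functions, so the derivative in the loss may be discontinuous, and the payoff may have kinks. For the usual call and spread payoffs, $N$ graded time steps give the optimal mean-square discretization error $O(1/N)$. The bound on the contribution of the $\Gamma$-networks is reduced by a factor of order $N$, training may be inexact, and the stability constant has no explicit dependence on the dimension. The main tool is a quantitative chain rule for subgradients in Gaussian space. An example shows that Lipschitz continuity of the driver alone does not give such an estimate.

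\medskip\noindent{\bf Keywords}\quad{\sl backward stochastic differential equations, differential deep learning, Malliavin calculus, non-differentiable drivers, graded time grids, nonlinear option pricing}

\section{Introduction}
We study the approximation of the decoupled forward-backward system
\begin{equation}\label{bsde}
X_t=x_0+\int_0^ta(s,X_s)\,ds+\int_0^tb(s)\,dW_s,\qquad
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $Y$ is scalar. In finance, $Y$ is a price, $Z$ describes the delta hedge, and the spatial derivative $\Gamma$ of $Z$ describes the gamma hedge~\cite{EPQ}. The data are seldom smooth. Payoffs have kinks, and frictions such as different borrowing and lending rates~\cite{Berg} put kinks into the driver.

The deep backward scheme of Hur\'e, Pham and Warin~\cite{HPW} and its later variants~\cite{GPW,HJL} allow Lipschitz drivers. Their estimates control $Z$ only after integration in time and do not cover $\Gamma$. Malliavin weight schemes~\cite{Tur} control $Z$ at each grid point, again without $\Gamma$. To obtain the whole triple, Negyesi, Andersson and Oosterlee~\cite{NAO} discretize the Malliavin derivative of the BSDE as well. Kapllani and Teng~\cite{KT} combine the two equations in one differential learning loss~\cite{HS}, which gives the DLBDP scheme. Both analyses assume smooth data. For the system~\eqref{bsde} with $f\in C^2_b$, $g\in C_b^{2+l}$, $l>0$, and exact training, Theorem~5.1 of~\cite{KT} bounds the mean-square error $\mathcal E$ of the triple by
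\begin{equation}\label{old}
C\Big\{|\Delta|+N\sum_n(\eps^y_n+\eps^z_n)+\sum_n\eps^\gamma_n\Big\}.
\end{equation}
Here $|\Delta|$ is the mesh and $\eps_n^y,\eps_n^z,\eps_n^\gamma$ are the approximation errors of the three networks. The constant produced by that proof grows exponentially in $d$, and the hypotheses exclude all three pricing examples of~\cite{KT}.

Theorem~\ref{main} below holds for the same scheme and improves~\eqref{old} in four respects.
\begin{itemize}
\item[(i)] The driver need not be differentiable. It may be a difference of Lipschitz convex functions, or of Lipschitz semiconvex functions if $g$ is Lipschitz. Any choice of subgradients is allowed, and no order of convergence is lost.
\item[(ii)] The payoff need not be differentiable. For the pricing examples of~\cite{KT}, graded grids give the optimal discretization error $O(1/N)$.
\item[(iii)] The term $\sum_n\eps_n^\gamma$ is replaced by $\sum_n(t_{n+1}-t_n)\eps_n^\gamma$, and training may be inexact.
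\item[(iv)] The constant depends only on $T$, the loss weights and bounds on the coefficients.
\end{itemize}
Points (iii) and (iv) are improvements even for smooth data. We know of no earlier convergence rate for a scheme that differentiates a non-differentiable driver.

The difficulty is that the driver of the differentiated BSDE contains $\nabla f$, which is discontinuous in the unknowns, so the usual Lipschitz stability argument fails. Our proof shows instead that this term is close to the gradient of $f$ composed with a smooth map. An integration by parts then moves the derivative off $f$. The closeness follows from a chain rule that tolerates errors in the point where the subgradient is evaluated. Its nearest relative is the estimate of Carlier, Delalande and M\'erigot~\cite{CDM} on the subdifferential of a convex function over small balls, which concerns Lebesgue measure and involves no composition. We also borrow the rotation argument of Maurey and Pisier~\cite{Pis}, an estimate in the spirit of Davie~\cite{Dav}, the comparison of losses from~\cite{HPW}, and the use of fractional smoothness and graded grids from~\cite{GM,GGG}.

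Section~\ref{s2} collects notation and regularity results. Section~\ref{s3} proves the chain rule, and Section~\ref{s4} recalls the scheme. The convergence analysis is in Section~\ref{s5}. Section~\ref{s6} treats the pricing examples and sharpness, and Section~\ref{s7} concludes.

\section{Preliminaries}\label{s2}
\subsection{Spaces and notation}
The filtration $(\mathcal F_t)$ is the augmented filtration of $W$, and $x_0\in\R^d$. We use the following notation.
\begin{itemize}
\item $|\cdot|$ is the Frobenius norm of a vector, matrix or tensor, and $|\cdot|_\op$ is the operator norm.
\item $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb P)$.
\item Gradients and $Z$ are rows. The Jacobian $\nabla v$ of a row- or column-valued map has entries $\partial_jv_i$. Semicolons stack blocks vertically, and $\mathbf x=(x,y,z)$ is identified with $(x;y;z^\top)\in\R^{2d+1}$.
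\item $\Delta=\{0=t_0<\dots<t_N=T\}$, $I_n=[t_n,t_{n+1})$, $h_n=t_{n+1}-t_n$ and $h=|\Delta|=\max_nh_n$. Further, $b_n=b(t_n)$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\E_n=\E[\,\cdot\,|\mathcal F_{t_n}]$.
\end{itemize}

\subsection{Malliavin calculus}
Let $D$ be the Malliavin derivative. If $\psi\in\mathbb D^{1,2}$ and $U\in\mathbb D^{1,2}(L^2[0,T])$ vanishes outside an interval $I$, then duality and the covariance formula for the Skorokhod integral~\cite[Proposition~1.3.1]{Nua} give
\begin{equation}\label{dual}
\Big|\int_I\langle D_s\psi,U_s\rangle\,ds\Big|^2\le\|\psi\|^2\Big(\int_I\|U_s\|^2ds+\int_I\int_I\|D_rU_s\|^2dr\,ds\Big).
\end{equation}

Let $\xi,\xi'$ be independent standard Gaussian vectors and put $\xi_\vartheta=\xi\cos\vartheta+\xi'\sin\vartheta$. A dot denotes $d/d\vartheta$. The pair $(\xi_\vartheta,\dot\xi_\vartheta)$ has the law of $(\xi,\xi')$. Let $q$ be a vector-valued $C^2$ map such that $q,\nabla q,\nabla^2q$, evaluated at $\xi$, are square integrable. Then $q_\vartheta=q(\xi_\vartheta)$ satisfies
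\begin{equation}\label{rot}
\|\dot q_\vartheta\|=\|\nabla q\|,\qquad\|\ddot q_\vartheta\|^2=3\|\nabla^2q\|^2+\|\nabla q\|^2 .
\end{equation}
Indeed, $\ddot q_0=\nabla^2q[\xi',\xi']-\nabla q\,\xi$. Given $\xi$, its variance is $2|\nabla^2q|^2$. Its conditional mean is the Ornstein--Uhlenbeck generator applied to $q$, which has squared norm $\|\nabla^2q\|^2+\|\nabla q\|^2$ by the Hermite expansion.

If $q$ is bounded, integration by parts over a period gives $\int|\dot q|^4\le3\|q\|_\infty\int|\dot q|^2|\ddot q|$, and so $\int|\dot q|^4\le9\|q\|_\infty^2\int|\ddot q|^2$. Since $\|\nabla q\|_4\le\|\dot q_\vartheta\|_4$, we obtain
\begin{equation}\label{gn}
\|\nabla q\|_4^4\le27\|q\|_\infty^2\big(\|\nabla q\|^2+\|\nabla^2q\|^2\big).
\end{equation}
This extends to bounded $q\in\mathbb D^{2,2}$, with $D$ in place of $\nabla$ and Hilbert--Schmidt norms, by conditioning on finitely many coordinates, Ornstein--Uhlenbeck smoothing and Fatou's lemma.

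\subsection{Some results on BSDEs}\label{s23}
Fix $L\ge1$ and $K\ge0$. We call a pair $(f,F)$ \emph{admissible} if $f=f_1-f_2$ and $F=F_1-F_2$, where each $f_i$ is $L$-Lipschitz, each $F_i$ is Borel, and
\begin{equation}\label{sub}
f_i(\mathbf x')\ge f_i(\mathbf x)+F_i(\mathbf x)(\mathbf x'-\mathbf x)-\tfrac K2|\mathbf x'-\mathbf x|^2\qquad\text{for all }\mathbf x,\mathbf x'.
\end{equation}
Then $|F_i|\le L$. Lipschitz convex or concave functions are admissible with $K=0$. Lipschitz functions with a Lipschitz gradient are admissible for suitable $L,K$, and so are finite-valued suprema or infima of families of such functions with common constants.

\begin{AX}
The map $a(t,\cdot)$ is $C^2$, the matrix $b(t)$ is invertible, and $|b|_\op$, $|b^{-1}|_\op$, $|\nabla a|_\op$ and $|\nabla^2a|$ are at most $L$. Moreover, $|a(t,x)-a(s,x)|+|b(t)-b(s)|_\op\le L|t-s|^{1/2}$.
\end{AX}
\begin{AY}
The pair $(f(t,\cdot),F(t,\cdot))$ is admissible for each $t$, and $|f(t,\mathbf x)-f(s,\mathbf x)|\le L(1+|\mathbf x|)|t-s|^{1/2}$. The function $g$ is locally Lipschitz, and a fixed Borel version of its gradient satisfies $|\nabla g(x)|\le c_ge^{c_g|x|}$ for some $c_g$. If $K>0$, then $g$ is $L$-Lipschitz.
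\end{AY}
The hypotheses of~\cite[Theorem~5.1]{KT} imply AX and AY with $F=\nabla f$. We measure the size of the data and the regularity of the payoff by
\begin{align*}
M&=d+|x_0|+\sup_t\big(|a(t,0)|+|f(t,0)|\big)+\|g(X_T)\|+\|\nabla g(X_T)\|_4,\\
\Upsilon(\ell)&=\big\|\nabla g(X_T)-\E[\nabla g(X_T)|\mathcal F_{T-\ell}]\big\|^2 .
\end{align*}
Unless stated otherwise, $C$ depends only on $L,K,T$ and, from Section~\ref{s5} on, the loss weights.

\medskip\noindent\emph{Smooth problems.} Replace $a,f$ by spatial mollifications $\tilde a,\tilde f$ of radius $\epsilon$. Replace $g$ by a smooth $\tilde g$ whose derivatives of positive order are bounded, and which is $L$-Lipschitz if $K>0$. Since $X_T$ has a density and Gaussian tails, we can choose a sequence of such problems with $\epsilon\to0$ along which the terminal values of $\tilde g$ and $\nabla\tilde g$ converge in $L^4$ to $g(X_T)$ and $\nabla g(X_T)$. (Choose $\tilde g$ first and then $\epsilon$.) The corresponding $\tilde\Upsilon$ converge uniformly to $\Upsilon$, and we may assume $\tilde M\le2M$.

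For a smooth problem we still write $X,Y$ for the solution. Then $Y_t=u(t,X_t)$, where $u$ is the classical solution of the associated semilinear PDE. Its spatial derivatives of positive order are bounded and continuous. This is standard parabolic regularity: on differentiating the Duhamel formula, the highest derivative enters linearly with a bounded coefficient. Put
\[
P_t=\nabla u(t,X_t),\quad H_t=\nabla^2u(t,X_t),\quad\varphi=\tilde f(t,x,u,\nabla u\,b),\quad k=\nabla u\,\nabla\tilde a+\nabla\varphi .
\]
With all functions evaluated at $(t,X_t)$, It\^o's formula gives
\begin{equation}\label{dyn}
\begin{gathered}
dY=-\varphi\,dt+Pb\,dW,\qquad dP=-k\,dt+(Hb\,dW)^\top,\\
dH=-(H\nabla\tilde a+\nabla k)\,dt+\nabla^3u\,b\,dW,
\end{gathered}
\end{equation}
and $|k|\le C(1+|P|+|H|)$.

We recall~\cite[Proposition~3.2]{BDHPS}. Suppose that $(\mathsf Y,\mathsf Z)$ solves a BSDE with driver bounded by $\alpha_t+L(|\mathsf Y|+|\mathsf Z|)$, and that $\sup|\mathsf Y|\in L^p$ with $p>1$. Then the $L^p$ norms of $\sup|\mathsf Y|$ and $(\int|\mathsf Z|^2dt)^{1/2}$ are at most $C(p,L,T)(\|\mathsf Y_T\|_p+\|\int\alpha\,dt\|_p)$. Hence
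\begin{equation}\label{apriori}
\sup_t\big(\|X_t\|_4+\|Y_t\|+\|P_t\|_4\big)+\Big\|\Big(\int_0^T|H_t|^2dt\Big)^{1/2}\Big\|_4\le CM .
\end{equation}
If $K>0$, the same estimate started at an arbitrary $(t,x)$ gives $|P|\le C$. Finally, $D_sX_t=J_{s,t}b(s)$ for $s\le t$, where $\partial_tJ_{s,t}=\nabla\tilde a(t,X_t)J_{s,t}$ and $J_{s,s}=I$. By Gr\"onwall's lemma,
\begin{equation}\label{DX}
|D_sX_t|_\op+|(D_sX_t)^{-1}|_\op+|D_rD_sX_t|\le C .
\end{equation}

\begin{lemma}\label{ibp}
Let $0\le r<r'\le t$, $\psi\in\mathbb D^{1,2}(\R^l)$ and $e\in\mathbb D^{1,2}(\R^{l\times d})$. Put $\partial\psi=\frac1{r'-r}\int_r^{r'}D_s\psi\,(D_sX_t)^{-1}ds$. Then
\[
|\langle e,\partial\psi\rangle|\le C\|\psi\|\Big(\frac{\|e\|}{\sqrt{r'-r}}+\sup_{r<s<r'}\|D_se\|\Big).
\]
If $\psi=v(X_t)$ with $v$ smooth and Lipschitz, then $\partial\psi=\nabla v(X_t)$.
\end{lemma}
\begin{proof}
Apply~\eqref{dual} to $U_s=(r'-r)^{-1}e\,(D_sX_t)^{-\top}$ on $(r,r')$ and use~\eqref{DX}. The last claim is the Malliavin chain rule.
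\end{proof}

\begin{lemma}\label{reg}
For a smooth problem, put $m(t)=M^2+\|H_t\|^2$ and $\rho(t)=\|\nabla^3u(t,X_t)\|^2$. For $0\le r\le t\le T$ and $0<\ell\le T$:
\begin{itemize}
\item[(i)] $m(r)+\int_0^t\rho\le Cm(t)$;
\item[(ii)] $\|H_t-H_r\|^2\le C\int_r^t\rho+C(t-r)m(t)$;
\item[(iii)] $\int_{T-\ell}^Tm\le C(\tilde\Upsilon(\ell)+M^2\ell)$;
\item[(iv)] $K^2t\|H_t\|_4^4\le C(t\rho(t)+m(t))$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\|k_t\|^2\le Cm(t)$. By~\eqref{dyn} and Lemma~\ref{ibp} on $(0,t)$,
\[
m'\ge L^{-2}\rho-Cm-C\sqrt m\big(\sqrt{m/t}+\sqrt\rho\big)\ge\tfrac12L^{-2}\rho-Ct^{-1/2}m .
\]
Since $t^{-1/2}$ is integrable, (i) follows.

For $\zeta(s)=\|H_s-H_r\|^2$, Lemma~\ref{ibp} on $(r,s)$ gives $\zeta'\le C(\rho+m)+C\sqrt{m\zeta/(s-r)}$. Let $\zeta^*=\max_{[r,t]}\zeta$. Integration and (i) yield
\[
\zeta^*\le C\int_r^t\rho+C(t-r)m(t)+C\sqrt{(t-r)m(t)\zeta^*},
\]
which proves (ii).

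The integral $\int_{T-\ell}^T(Hb\,dW)^\top$ equals $P_T+\int_{T-\ell}^Tk\,dt$ minus its conditional mean given $\mathcal F_{T-\ell}$. Its squared norm is therefore at most $2\tilde\Upsilon(\ell)+2\ell\int_0^T\|k_t\|^2dt$. Now~\eqref{apriori} gives (iii).

For (iv) we may assume $K>0$, so that $P$ is bounded. By~\eqref{DX}, $|DP_t|^2$ is comparable to $t|H_t|^2$, and $|D^2P_t|\le Ct(|\nabla^3u|+|H_t|)$. Apply~\eqref{gn} to $P_t$.
\end{proof}

\noindent\emph{The process $\Gamma$.} Along the smooth problems, the stability of Lipschitz BSDEs~\cite{EPQ} shows that $Y_t$ converges in $L^2$ for every $t$, and that $Pb$ converges in $L^2(dt\otimes\mathbb P)$. The limits are the processes $Y,Z$ of~\eqref{bsde}. By~\eqref{apriori}, we may pass to a subsequence along which $k$ and $H$ converge weakly in $L^2(dt\otimes\mathbb P)$. The equation for $P$ in~\eqref{dyn} is linear in $(P_T,k,H)$. Thus $P_t$ converges weakly in $L^2$ for every $t$, and the limit is an It\^o process $P$ with diffusion coefficient $Hb$.

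For the original problem we use the continuous version $Z=Pb$ and define $\Gamma=b^\top H$. These processes are determined by $Z$, so they do not depend on the subsequence. As the graph of $D$ is weakly closed, $D_sZ_t=\Gamma_tD_sX_t$ for almost all $s\le t$. This agrees with the definition of $\Gamma$ in~\cite{KT}.

\section{A stable chain rule for non-differentiable drivers}\label{s3}
Throughout this section, $(f,F)$ is admissible and $C$ depends only on $L$. Let $q$ be a $C^1$ map. By~\eqref{sub}, the gradient of $f_i\circ q$ equals $F_i(q)\nabla q$ wherever it exists. Rademacher's theorem gives
\begin{equation}\label{chain}
\nabla(f\circ q)=F(q)\nabla q\quad\text{almost everywhere}.
\end{equation}
We estimate the error made when $F$ is evaluated at a nearby point $\tilde q$. No regularity of $\tilde q$ is assumed.

\begin{lemma}\label{circle}
Let $q$ be a $2\pi$-periodic $C^2$ curve, let $\delta>0$, and let $\tilde q$ be Borel with $|\tilde q-q|\le\delta$. With all integrals taken over a period,
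\[
\int|(F(\tilde q)-F(q))\dot q|^2\le C\delta\Big(\delta+\int|\ddot q|\Big)+C\min(L,K\delta)\int|\dot q|^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat $(f,F)=(f_1,F_1)$. If $K\delta>L$, the claim follows from $|F|\le L$. Assume $K\delta\le L$, and put
\[
\phi=f\circ q,\qquad j=L|\ddot q|+K|\dot q|^2,\qquad\eta=(F(\tilde q)-F(q))\dot q,\qquad\kappa=3L\delta .
\]
The function $f+K|\cdot|^2/2$ is convex. Mollifying $f$ therefore shows that $\phi''+j\ge0$ as a distribution. Thus $\mu=\phi''+2j$ is a nonnegative periodic measure, with mass $\mu_0=2\int j$ per period.

Let $\phi$ be differentiable at $\vartheta$. For $s\in\R$, put $O=(\vartheta-|s|,\vartheta+|s|)$. Then
\[
\phi(\vartheta+s)\le\phi(\vartheta)+sF(q(\vartheta))\dot q(\vartheta)+|s|(\phi''+j)(O).
\]
In the other direction, apply~\eqref{sub} at $\tilde q(\vartheta)$ and write $w=q(\vartheta+s)-q(\vartheta)$. Taylor's formula and the Cauchy--Schwarz inequality give
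\begin{align*}
\phi(\vartheta+s)&\ge\phi(\vartheta)-2L\delta-K\delta^2+F(\tilde q(\vartheta))w-K|w|^2\\
&\ge\phi(\vartheta)-\kappa+sF(\tilde q(\vartheta))\dot q(\vartheta)-|s|\int_Oj .
\end{align*}
Using both signs of $s$, we get $|\eta(\vartheta)|\le\kappa/s+\mu((\vartheta-s,\vartheta+s))$ for all $s>0$.

Let $s_\vartheta$ be the largest $s\in(0,1]$ with $s\,\mu((\vartheta-s,\vartheta+s))\le\kappa$. Then $|\eta(\vartheta)|\le2\kappa/s_\vartheta$ and $s_\vartheta\ge\min(1,\kappa/\mu_0)$. If $s_\vartheta<1$, the closed interval $O_\vartheta=[\vartheta-s_\vartheta,\vartheta+s_\vartheta]$ has $\mu(O_\vartheta)\ge\kappa/s_\vartheta$.

From the intervals $O_\vartheta$ with $\vartheta\in[0,2\pi]$ and $s_\vartheta<1$, select a disjoint family successively. At each stage, consider those disjoint from all earlier choices, and take one whose radius is at most twice the infimum of their radii. The process stops because the radii are bounded below. Denote the chosen centers and radii by $\vartheta_i,s_i$. The chosen intervals lie within two periods, so $\sum_i1/s_i\le2\mu_0/\kappa$.

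Every $O_\vartheta$ under consideration meets a chosen interval. The first one it meets has $s_i\le2s_\vartheta$, and hence $s_i+|\vartheta-\vartheta_i|\le5s_\vartheta$. Consequently,
\[
\int\eta^2\le4\kappa^2\Big(2\pi+\sum_i\int_\R\frac{25\,d\vartheta}{(s_i+|\vartheta-\vartheta_i|)^2}\Big)\le8\pi\kappa^2+400\kappa\mu_0.\qedhere
\]
\end{proof}

\begin{proposition}\label{gauss}
Let $\xi$ and $q$ be as in~\eqref{rot}. Let $\delta>0$ be a $C^1$ function of $\xi$ with $\mathfrak d=\|\delta\|+\|\nabla\delta\|<\infty$, and let $\tilde q$ be a Borel function of $\xi$ with $|\tilde q-q|\le\delta$. For every random matrix $\Lambda\in L^4$ of the size of $\nabla q$,
\[
\|(F(\tilde q)-F(q))\nabla q\|^2\le C\mathfrak d\big(\mathfrak d+\|\nabla q\|+\|\nabla^2q\|+K\|\Lambda\|_4^2\big)+C\|\nabla q-\Lambda\|^2 .
\]
\end{proposition}
\begin{proof}
Take $\xi'$ independent of $(\xi,\Lambda)$ and put $\delta^*=\max_\vartheta\delta(\xi_\vartheta)$. Integration along the circle gives $\|\delta^*\|\le\|\delta\|+2\pi\|\nabla\delta\|$. Apply Lemma~\ref{circle} to $q_\vartheta$ with radius $\delta^*$ and take expectations. The law of $(\xi_\vartheta,\dot\xi_\vartheta,\delta^*)$ does not depend on $\vartheta$. The left side of the assertion is therefore at most
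\[
C\|\delta^*\|(\|\delta^*\|+\|\ddot q_0\|)+C\,\E\big[\min(L,K\delta^*)|\nabla q\,\xi'|^2\big].
\]
Use~\eqref{rot} for the first term. The last expectation is at most $2L\|\nabla q-\Lambda\|^2+2K\|\delta^*\|\|\Lambda\xi'\|_4^2$, and $\|\Lambda\xi'\|_4^4\le3\|\Lambda\|_4^4$.
\end{proof}

\section{The backward differential deep learning scheme}\label{s4}
We recall the scheme of~\cite{KT}, with $F$ in the role of $\nabla f$. Fix $\omega_1,\omega_2>0$ with $\omega_1+\omega_2=1$. At step $n$ there are three independently parametrized networks $\phi_n^y,\phi_n^z,\phi_n^\gamma$, with values in $\R$, $\R^{1\times d}$ and $\R^{d\times d}$. We use only that they are Borel functions of at most exponential growth.
\begin{itemize}
\item Put $X_0^\Delta=x_0$ and
\[
S_n=X_n^\Delta+h_na(t_n,X_n^\Delta),\qquad X_{n+1}^\Delta=S_n+b_n\Delta W_n,\qquad A_n=I+h_n\nabla a(t_n,X_n^\Delta).
\]
\item Put $Y_N^\Delta=g(X_N^\Delta)$ and $Z_N^\Delta=\nabla g(X_N^\Delta)b_N$.
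\item For $n=N-1,\dots,0$, let $\Xi_n=Z_{n+1}^\Delta b_{n+1}^{-1}A_nb_n$. Given parameters $\theta$, let $(Y',Z',\Gamma')$ be the network outputs at $X_n^\Delta$. With $U'=\Gamma'b_n$ and $\mathbf X'=(X_n^\Delta,Y',Z')$, the loss is
\begin{align*}
\mathbf L_n(\theta)={}&\omega_1\big\|Y_{n+1}^\Delta-Y'+h_nf(t_n,\mathbf X')-Z'\Delta W_n\big\|^2\\
&+\omega_2\big\|\Xi_n-Z'+h_nF(t_n,\mathbf X')(b_n;Z';U')-\Delta W_n^\top U'\big\|^2 .
\end{align*}
Training returns parameters $\hat\theta_n$, whose outputs are denoted by $(Y_n^\Delta,Z_n^\Delta,\Gamma_n^\Delta)$.
\end{itemize}
The entry $U'_{ij}$ represents $D^jZ^i$, which fixes the order in the last product; compare~\cite[Eq.~(7)]{KT2}. We regard the trained parameters as fixed and define the training error $\eps_n^\opt=\mathbf L_n(\hat\theta_n)-\inf_\theta\mathbf L_n(\theta)$.

\section{Convergence analysis}\label{s5}
From now on $h\le h_0$, where $h_0$ is small in terms of $L,K,T,\omega_1$. In particular, $Lh\le1/2$ and $4h<T$. As a function of the standard Gaussian vector $\xi=(\Delta W_i/\sqrt{h_i})_{i<n}$, the variable $S_n$ has Jacobian $(\sqrt{h_i}A_n\cdots A_{i+1}b_i)_{i<n}$. This formula and a second differentiation of the recursion give
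\begin{equation}\label{DS}
C^{-1}t_nI\le\nabla_\xi S_n(\nabla_\xi S_n)^\top\le Ct_nI,\qquad|\nabla_\xi^2S_n|\le Ct_n .
\end{equation}
Consider a smooth problem with $\epsilon\le\sqrt h$. Gr\"onwall's lemma gives the usual Euler estimate
\begin{equation}\label{euler}
\|X_t-X_n^\Delta\|_4+\|X_t-S_n\|_4\le CM\sqrt h,\qquad t_n\le t\le t_{n+1}.
\end{equation}
For $t\in I_n$, put $c(t,x)=\tilde a(t,x)-\tilde a(t_n,x)$, so that $|c|\le L\sqrt h$. The next lemma needs no time regularity of $\nabla a$.

\begin{lemma}\label{Vlem}
The variable $V=\sup\{|D_sX_t-D_sS_n|_\op:\ n<N,\ s<t_n\le t\le t_{n+1}\}$ satisfies $V\le C$ and $\|V\|_4\le CM\sqrt h$.
\end{lemma}
\begin{proof}
The first bound is immediate. Let $\bar J_{s,t}$ be the linear flow with coefficient $\nabla a(t_n,X_n^\Delta)$ on $I_n$. On the set defining $V$, we have $|\bar J_{s,t}b(s)-D_sS_n|_\op\le C\sqrt h$. Moreover,
\[
J_{s,t}-\bar J_{s,t}=\int_s^t\bar J_{r,t}\,d\mathsf B_r\,J_{s,r},
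\]
where $\mathsf B$ is the primitive of the difference of the two coefficients, with $\mathsf B_0=0$. Both flows are Lipschitz in $r$, so integration by parts gives $V\le C(\sqrt h+\sup_t|\mathsf B_t|_\op)$. In view of~\eqref{euler} and $d\le M$, it remains to prove, for all $i,j$, that
\begin{equation}\label{davie}
\Big\|\sup_t\Big|\int_0^t\partial_jc_i(r,X_r)\,dr\Big|\Big\|_4\le C\sqrt h .
\end{equation}

Let $w(t,x)=\E\int_t^T\partial_jc_i(r,X_r^{t,x})\,dr$. Lemma~\ref{ibp}, applied to the diffusion started at $(t,x)$, gives $|w|\le C\sqrt h$. The process $w(t,X_t)+\int_0^t\partial_jc_i\,dr$ is a martingale with integrand $\nabla w\,b$. Put $\mathcal Q=\E\int_t^T|\nabla w(r,X_r^{t,x})|^2dr$, which is finite. It\^o's formula for $w^2$ and Lemma~\ref{ibp} give
\[
L^{-2}\mathcal Q\le2\,\E\int_t^T(w\,\partial_jc_i)(r,X_r^{t,x})\,dr\le Ch+C\sqrt{h\mathcal Q}.
\]
Thus $\mathcal Q\le Ch$ uniformly in $(t,x)$. By the Markov property, $\E(\int_0^T|\nabla w|^2dr)^2\le Ch^2$. The Burkholder--Davis--Gundy inequality now gives~\eqref{davie}.
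\end{proof}

We next define the approximation errors. Put
\[
\bar Y_n=\E_nY_{n+1}^\Delta,\quad\bar Z_n=\E_n\Xi_n,\quad B_n=h_n^{-1}\E_n[Y_{n+1}^\Delta\Delta W_n^\top],\quad G_n=h_n^{-1}\E_n[\Delta W_n\Xi_n].
\]
The one-step targets are
\begin{equation}\label{target}
\hat Y_n=\bar Y_n+h_nf(t_n,X_n^\Delta,Y^\circ,Z^\circ),\qquad
\hat Z_n=\bar Z_n+h_nF(t_n,X_n^\Delta,Y^\circ,Z^\circ)(b_n;Z^\circ;G_n).
\end{equation}
Two choices are allowed. The implicit choice $(Y^\circ,Z^\circ)=(\hat Y_n,\hat Z_n)$ is that of~\cite{KT}. It may be used whenever~\eqref{target} then has a solution that is a Borel function of $X_n^\Delta$. The explicit choice $(Y^\circ,Z^\circ)=(\bar Y_n,\bar Z_n)$ is always available. For either choice, taking infima over the parameters, let
\[
\eps_n^y=\inf\|\hat Y_n-\phi_n^y(X_n^\Delta)\|^2,\quad
\eps_n^z=\inf\|\hat Z_n-\phi_n^z(X_n^\Delta)\|^2,\quad
\eps_n^\gamma=\inf\|G_n-\phi_n^\gamma(X_n^\Delta)b_n\|^2 .
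\]
The discretization error is described by
\[
\eps^g(\Delta)=\inf_\nu\int\big(\Upsilon(\ell)+M^4\ell\big)\,\nu(d\ell),
\]
where $\nu$ ranges over the finite measures on $(0,T]$ such that
\begin{equation}\label{nu}
t_{n+1}-t\le\int\min(T-t,\ell)\,\nu(d\ell)\qquad\text{for all }n\text{ and }t\in I_n .
\end{equation}
As in~\cite{KT}, the total error is
\[
\mathcal E=\max_n\|Y_{t_n}-Y_n^\Delta\|^2+\max_n\|Z_{t_n}-Z_n^\Delta\|^2+\sum_{n=0}^{N-1}\int_{I_n}\|\Gamma_tb(t)-\Gamma_n^\Delta b_n\|^2dt .
\]

\begin{theorem}\label{main}
Assume AX and AY. There are $C,h_0>0$, depending only on $L,K,T,\omega_1$, such that for every partition with $h\le h_0$,
\begin{equation}\label{est}
\begin{aligned}
\mathcal E\le C\Big\{&\|g(X_T)-g(X_N^\Delta)\|^2+\|\nabla g(X_T)-\nabla g(X_N^\Delta)\|^2+\eps^g(\Delta)\\
&+N\sum_{n=0}^{N-1}(\eps_n^y+\eps_n^z+\eps_n^\opt)+\sum_{n=0}^{N-1}h_n\eps_n^\gamma\Big\}.
\end{aligned}
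\end{equation}
The term $\eps^g(\Delta)$ satisfies the following bounds.
\begin{itemize}
\item[(a)] For every partition, $\eps^g(\Delta)\le\Upsilon(h)+M^4h$.
\item[(b)] Suppose that $\Upsilon(\ell)\le M'\ell^\alpha$ with $0<\alpha\le1$, and let $t_n=T-T(1-n/N)^p$ with $p>1/\alpha$. Then $\eps^g(\Delta)\le C(p,\alpha,T)(M'+M^4)/N$.
\end{itemize}
\end{theorem}

\begin{proof}
We compare the scheme, run with the original data, with a smooth problem of radius $\epsilon\le\sqrt h$. The smoothing is removed in Step~6. We omit the argument $t_n$ of $f$ and $F$.

\medskip\emph{Step 1. Derivatives of the conditional means.} Put
\[
P_n^\Delta=Z_n^\Delta b_n^{-1},\quad e_n=(Y_n^\Delta-Y_{t_n},\,P_n^\Delta-P_{t_n}),\quad\bar e_n=\E_ne_{n+1},\quad v_n=\|e_{n+1}\|^2-\|\bar e_n\|^2 .
\]
For $t\in I_n$, let $\Lambda_t=(I;P_t;b_n^\top H_t)$ and $\chi(t)=ht^{-1/2}+\mathbf 1_{\{t\le2h\}}$. Define
\begin{gather*}
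\tau_n=\int_{I_n}\Big[(t_{n+1}-t)\rho(t)+\chi(t)(M^4+\|H_t\|^2)+\|V\Lambda_t\|^2\Big]dt,\\
m_n=\int_{I_n}m(t)\,dt,\qquad\A_n=v_n+\tau_n+h_n\|\bar e_n\|^2 .
\end{gather*}
If $t_n\ge h$, then $t\le2t_n$ on $I_n$. Hence
\begin{equation}\label{mn}
hm_n\le C\tau_n;\qquad m_n\le\tau_n\ \text{ if }t_n<h;\qquad ht_n^{-1/2}m_n\le C\tau_n\ \text{ if }t_n\ge h .
\end{equation}
By~\eqref{dyn} and Lemma~\ref{reg}(ii), for $t_n\le t\le t_{n+1}$,
\begin{equation}\label{incr}
\|Y_t-Y_{t_n}\|^2+\|P_t-P_{t_n}\|^2\le Cm_n,\qquad\int_{I_n}\|\Lambda_s-\Lambda_{t_n}\|^2ds\le C\tau_n .
\end{equation}

The vector $\mathbf V=(X_{n+1}^\Delta,Y_{n+1}^\Delta,P_{n+1}^\Delta b_n)$ is a function of $S_n+b_n\Delta W_n$. Therefore
\[
q_n:=\E_n\mathbf V=Q_n(S_n),\qquad Q_n(x)=(x,\bar y_n(x),\bar p_n(x)b_n),
\]
where $\bar y_n,\bar p_n$ are Gaussian convolutions. They are smooth, with derivatives of at most exponential growth. From here on they are evaluated at $S_n$, and we write
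\[
Q_n'=\nabla Q_n(S_n)=(I;\nabla\bar y_n;b_n^\top\nabla\bar p_n),\quad Q_n''=\nabla^2Q_n(S_n),\quad\Pi_n=(M^2+|q_n|^2+|Q_n'|^2)^{1/2}.
\]

The first block of $\mathbf V-q_n-\Lambda_{t_n}b_n\Delta W_n$ vanishes. In the other blocks, write the numerical values as the smooth solution plus $e_{n+1}$. Then~\eqref{dyn}, \eqref{mn} and~\eqref{incr} show that its squared norm is at most $C(v_n+\tau_n)$. Conditionally on $\mathcal F_{t_n}$, its first and second Hermite components in $\Delta W_n$ have squared norms
\[
h_n|(Q_n'-\Lambda_{t_n})b_n|^2\qquad\text{and}\qquad\tfrac12h_n^2|Q_n''[b_n\,\cdot,b_n\,\cdot]|^2 .
\]
Bessel's inequality, together with~\eqref{incr} and $V\le C$, gives
\begin{equation}\label{bessel}
h_n\|Q_n'-\Lambda_{t_n}\|^2+\int_{I_n}\|Q_n'-\Lambda_t\|^2dt+h_n^2\|Q_n''\|^2+h_n\|VQ_n'\|^2\le C\A_n .
\end{equation}
Since $\|q_n\|\le C(M+\|\bar e_n\|)$, we also have
\begin{equation}\label{Pi}
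h_n\|\Pi_n\|^2\le C(\A_n+m_n).
\end{equation}

\emph{Step 2. The defect in the chain rule.} Let $\delta_n=C_0h_n\Pi_n$, where $C_0=C_0(L,T)$ is fixed in Step~3. Define
\[
\eta_n=\sup_{\tilde q}\|(F(\tilde q)-F(q_n))Q_n'\|,\qquad
\sigma_n=\eta_n+\|(b_n;\bar Z_n;G_n)-Q_n'b_n\|+h_n\|\Pi_n\| .
\]
The supremum is over Borel functions $\tilde q$ of $X_n^\Delta$ with $|\tilde q-q_n|\le\delta_n$. We claim that
\begin{equation}\label{sigma}
h_n\sigma_n^2\le C\A_n .
\end{equation}

Gaussian integration by parts gives $B_n=\nabla\bar y_n\,b_n$ and $G_n=b_n^\top(\nabla\bar p_n)^\top A_nb_n$, while $\bar Z_n=\bar p_nA_nb_n$. As $H_{t_n}$ is symmetric,
\[
|(b_n;\bar Z_n;G_n)-Q_n'b_n|\le C\big(|Q_n'-\Lambda_{t_n}|+|\bar p_n-P_{t_n}|+h_n\Pi_n\big).
\]
Here $\|\bar p_n-P_{t_n}\|\le\|\bar e_n\|+C\sqrt{m_n}$. Thus~\eqref{mn}, \eqref{bessel} and~\eqref{Pi} bound the last two terms of $\sigma_n$ as required. If $t_n<h$, they also bound $\eta_n\le4L\|\Pi_n\|$.

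Let $t_n\ge h$ and $t\in I_n$. Apply Proposition~\ref{gauss} to $q_n$ and $\delta_n$, viewed as functions of $\xi$, with $\Lambda=\Lambda_t\nabla_\xi S_n$. Put $\mathfrak a=\|\Pi_n\|+\sqrt{t_n}\|Q_n''\|$. By~\eqref{DS},
\[
\mathfrak d\le Ch_n\mathfrak a,\qquad\mathfrak d+\|\nabla_\xi q_n\|+\|\nabla_\xi^2q_n\|\le C\sqrt{t_n}\,\mathfrak a .
\]
Using the lower bound in~\eqref{DS} and then Lemma~\ref{reg}(iv), we get
\begin{align*}
\eta_n^2&\le Ch_nt_n^{-1/2}\big(\mathfrak a^2+K^2t_n\|\Lambda_t\|_4^4\big)+C\|Q_n'-\Lambda_t\|^2\\
&\le Ch_nt_n^{-1/2}\big(\|\Pi_n\|^2+M^4+\|H_t\|^2\big)+Ch_n\big(\|Q_n''\|^2+\rho(t)\big)+C\|Q_n'-\Lambda_t\|^2 .
\end{align*}
Integrate over the first half of $I_n$, where $h_n\le2(t_{n+1}-t)$. Since $h_nt_n^{-1/2}\le\sqrt h$, the bounds~\eqref{mn}, \eqref{bessel} and~\eqref{Pi} give $h_n\eta_n^2\le C\A_n$. This proves~\eqref{sigma}.

\medskip\emph{Step 3. Comparison of two residuals.} Let $(Y',Z',U')$ be Borel functions of $X_n^\Delta$, and let $\mathbf X'=(X_n^\Delta,Y',Z')$. Define
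\begin{align*}
R'&=(Y'-\bar Y_n,\,Z'-\bar Z_n)-h_n\big(f(\mathbf X'),\,F(\mathbf X')(b_n;Z';U')\big),\\
r'&=(Y'-\bar Y_n,\,Z'-\bar Z_n)-h_n\big(f(q_n),\,F(q_n)Q_n'b_n\big).
\end{align*}
The loss controls $R'$, whereas the stability argument needs $r'$.

The point $\bar{\mathbf X}=(X_n^\Delta,\bar Y_n,\bar Z_n)$ satisfies $|\bar{\mathbf X}-q_n|\le Ch_n\Pi_n$. Hence
\begin{align*}
|\mathbf X'-q_n|&\le|r'|+Ch_n\Pi_n,\\
|\mathbf X'-q_n|&\le|R'|+Ch_n\big(\Pi_n+|\mathbf X'-q_n|+|U'-G_n|\big).
\end{align*}
For small $h_0$ it follows that
\[
|\mathbf X'-q_n|\le C_1(\kappa+h_n\Pi_n),\qquad\kappa=\min\big(|r'|,\ |R'|+h_n|U'-G_n|\big).
\]
Fix $C_0\ge2C_1$ so large that $|\bar{\mathbf X}-q_n|\le\delta_n$. We have
\begin{equation}\label{rR0}
r'-R'=h_n\Big(f(\mathbf X')-f(q_n),\ (F(\mathbf X')-F(q_n))Q_n'b_n+F(\mathbf X')\big[(b_n;Z';U')-Q_n'b_n\big]\Big).
\end{equation}
On $\{|\mathbf X'-q_n|\le\delta_n\}$, the term containing $F(\mathbf X')-F(q_n)$ is controlled by $\eta_n$. On the complement, $h_n|Q_n'|\le h_n\Pi_n\le\kappa$. Thus $\|r'-R'\|\le C(\|\kappa\|+h_n\sigma_n+h_n\|U'-G_n\|)$, and so
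\begin{equation}\label{rR}
\|r'\|+\|R'\|\le C\big(\min(\|r'\|,\|R'\|)+h_n\sigma_n+h_n\|U'-G_n\|\big).
\end{equation}

Let $\hat r$ be the value of $r'$ at the target $(\hat Y_n,\hat Z_n)$. Then
\begin{equation}\label{rhat}
\|\hat r\|\le Ch_n\sigma_n .
\end{equation}
For the implicit target this follows from~\eqref{rR}, since $R'=0$ when $U'=G_n$. For the explicit target, $\hat r$ is the right side of~\eqref{rR0} at $(\bar Y_n,\bar Z_n,G_n)$, and $|\bar{\mathbf X}-q_n|\le\delta_n$.

\medskip\emph{Step 4. The trained networks.} By orthogonality, the loss equals
\begin{equation}\label{loss}
\omega_1\big(\|R'^{\,y}\|^2+h_n\|Z'-B_n\|^2\big)+\omega_2\big(\|R'^{\,z}\|^2+h_n\|U'-G_n\|^2\big)
\end{equation}
plus a constant independent of the parameters. Let $r,R$ be the residuals of the trained networks. Put $U=\Gamma_n^\Delta b_n$ and $\eps_n=\eps_n^y+\eps_n^z+\eps_n^\opt$. We argue as if the infima defining the approximation errors were attained; otherwise use minimizing sequences.

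First keep $U$, and replace the other two networks by best approximations $(Y',Z')$ of the targets. By~\eqref{rhat}, $\|r'\|^2\le C(\eps_n+h_n^2\sigma_n^2)$. Comparing the losses gives
\begin{equation}\label{comp}
\min(\omega_1,\omega_2)\|R\|^2\le\|R'\|^2+2h_n\|Z'-B_n\|\,\|Z'-Z_n^\Delta\|+\eps_n^\opt .
\end{equation}
Here $\|Z'-B_n\|\le\|r'\|+C\sigma_n$ and $\|Z'-Z_n^\Delta\|\le\|r\|+\|r'\|$. By~\eqref{rR} and Young's inequality,
\[
\|r\|^2+\|R\|^2\le C\big(\eps_n+h_n^2\sigma_n^2+h_n^2\|U-G_n\|^2\big).
\]

Next keep $(Y_n^\Delta,Z_n^\Delta)$, and replace $U$ by a best approximation $U'$ of $G_n$. This changes $R$ by at most $2Lh_n|U-U'|$, so
\[
h_n\|U-G_n\|^2\le h_n\eps_n^\gamma+Ch_n\|R\|\|U-U'\|+Ch_n^2\|U-U'\|^2+C\eps_n^\opt .
\]
As $\|U-U'\|\le\|U-G_n\|+(\eps_n^\gamma)^{1/2}$, we obtain $h_n\|U-G_n\|^2\le C(h_n\eps_n^\gamma+h_n\|R\|^2+\eps_n^\opt)$. Combining the two comparisons with~\eqref{sigma} yields, for small $h_0$,
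\begin{equation}\label{train}
\|r\|^2\le C(\eps_n+h_n^2\eps_n^\gamma+h_n\A_n),\qquad h_n\|U-G_n\|^2\le C(\eps_n+h_n\eps_n^\gamma+\A_n).
\end{equation}

\emph{Step 5. Stability over one step.} By~\eqref{dyn} and the definition of $r$,
\begin{equation}\label{rec}
e_n=\bar e_n+\E_n\int_{I_n}\mu_t\,dt+(r^y,r^zb_n^{-1}),
\end{equation}
where
\[
\mu_t^y=f(q_n)-\varphi(t,X_t),\qquad\mu_t^z=\bar p_n\nabla a(t_n,X_n^\Delta)+F(q_n)Q_n'-k(t,X_t).
\]
From~\eqref{Pi} we have the crude bound
\begin{equation}\label{crude}
\int_{I_n}\|\mu_t\|^2dt\le C(\A_n+m_n).
\end{equation}
Put $\varpi_n=N^{-1}+\int_{I_n}t^{-1/2}dt$. We claim that for every $\beta\ge1$, with $C$ independent of $\beta$,
\begin{equation}\label{drift}
\int_{I_n}\langle\bar e_n,\mu_t\rangle\,dt\le C(\beta^{-1}+h)\A_n+C\beta(\varpi_n\|\bar e_n\|^2+\tau_n).
\end{equation}
If $t_n<h$, this follows from~\eqref{mn}, \eqref{crude} and Young's inequality.

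Let $t_n\ge h$ and $t\in I_n$. Put
\[
\lambda=\|\bar e_n\|+M\sqrt h+\sqrt{m_n},\qquad\psi_t=f(q_n)-(\varphi+\nabla u\,c)(t,X_t).
\]
The Lipschitz and H\"older bounds on $f$, together with~\eqref{euler} and~\eqref{incr}, give $\|\mu_t^y\|+\|\psi_t\|\le C\lambda$. By~\eqref{chain}, $\psi_t\in\mathbb D^{1,2}$. The operator of Lemma~\ref{ibp} on $(0,t_n)$ gives
\[
\partial\psi_t=F(q_n)Q_n'\,\frac1{t_n}\int_0^{t_n}D_sS_n(D_sX_t)^{-1}ds-\nabla\varphi-P_t\nabla c-c^\top H_t .
\]
The averaged matrix differs from $I$ by at most $CV$ in operator norm. Since $k=P_t\nabla\tilde a(t_n,X_t)+P_t\nabla c+\nabla\varphi$, we get
\[
|\mu_t^z-\partial\psi_t|\le C\Big(|\bar p_n-P_t|+|P_t|\big(\sqrt h+|X_t-X_n^\Delta|\big)+\sqrt h|H_t|+V|Q_n'|\Big).
\]
By~\eqref{apriori}, \eqref{euler} and Step~1, it follows that $\int_{I_n}\|\mu_t^z-\partial\psi_t\|^2dt\le C\A_n$.

We test against $e^\circ=\bar p_n-P_{t_n}$, which has $\|e^\circ\|\le C\lambda$. For $s<t_n$,
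\[
D_se^\circ=\nabla\bar p_n(D_sS_n-D_sX_{t_n})+(\nabla\bar p_n-H_{t_n})D_sX_{t_n},
\]
so $h_n\|D_se^\circ\|^2\le C\A_n$ by~\eqref{bessel}. Lemma~\ref{ibp} now yields
\[
\int_{I_n}\big(\langle\bar e_n^y,\mu_t^y\rangle+\langle e^\circ,\mu_t^z\rangle\big)dt\le Ch_nt_n^{-1/2}\lambda^2+C\lambda\sqrt{h_n\A_n}.
\]
By~\eqref{mn}, $h_nt_n^{-1/2}\lambda^2\le C(\varpi_n\|\bar e_n\|^2+\tau_n)$. Finally, $\bar e_n^z-e^\circ=\E_n\int_{I_n}k\,dt$ has squared norm at most $Ch_nm_n$. By~\eqref{crude}, it contributes at most $Ch_n(\A_n+m_n)$ to the left side of~\eqref{drift}. Young's inequality completes the proof of~\eqref{drift}.

Since $1/\varpi_n\le\min(N,C/h_n)$, the first bound in~\eqref{train} gives
\[
\|\bar e_n\|\|r\|+\|r\|^2\le\beta\varpi_n\|\bar e_n\|^2+C(\beta^{-1}+h)\A_n+C(N\eps_n+h_n\eps_n^\gamma).
\]
Take squared norms in~\eqref{rec}, and use this bound, \eqref{crude} and~\eqref{drift}. The result is
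\[
\|e_n\|^2+v_n\le\|e_{n+1}\|^2+C(\beta^{-1}+h)\A_n+C\beta(\varpi_n\|\bar e_n\|^2+\tau_n)+C(N\eps_n+h_n\eps_n^\gamma).
\]
Choose $\beta$ and $h_0$ so that the coefficient of $\A_n$ is at most $1/2$. Then
\begin{equation}\label{step}
\|e_n\|^2+\tfrac12v_n\le(1+C\varpi_n)\|e_{n+1}\|^2+C(\tau_n+N\eps_n+h_n\eps_n^\gamma).
\end{equation}

\emph{Step 6. Summation and removal of the smoothing.} As $\sum_n\varpi_n=1+2\sqrt T$, the discrete Gr\"onwall lemma applied to~\eqref{step} gives
\[
\max_n\|e_n\|^2+\sum_n\A_n\le C\|e_N\|^2+C\sum_n(\tau_n+N\eps_n+h_n\eps_n^\gamma).
\]
To estimate the error in $\Gamma$, pass from $b(t)^\top H_tb(t)$ to $U$ through $b_n^\top H_tb_n$, $b_n^\top\nabla\bar p_n\,b_n$ and $G_n$. By~\eqref{mn}, \eqref{bessel}, \eqref{sigma} and~\eqref{train},
\[
\int_{I_n}\|b(t)^\top H_tb(t)-\Gamma_n^\Delta b_n\|^2dt\le C(\A_n+\eps_n+h_n\eps_n^\gamma).
\]

It remains to sum $\tau_n$. Lemma~\ref{reg}(i) and~\eqref{apriori} give $m\le CM^2$ on $[0,T/2]$, while $\chi\le Ch$ on $[T/2,T]$. The terms with $\chi$ therefore sum to at most $CM^4h$. So do the terms with $V$, by Lemma~\ref{Vlem}, \eqref{apriori} and the Cauchy--Schwarz inequality. If $\nu$ satisfies~\eqref{nu}, then $h\le\int\ell\,\nu(d\ell)$. Moreover, Lemma~\ref{reg}(i) and (iii) give
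\[
\sum_n\int_{I_n}(t_{n+1}-t)\rho(t)\,dt\le\int\nu(d\ell)\int_{T-\ell}^T\int_0^s\rho(t)\,dt\,ds\le C\int\big(\tilde\Upsilon(\ell)+M^2\ell\big)\nu(d\ell).
\]

Now pass to the limit along the smooth problems, keeping the scheme and $\nu$ fixed. The terminal errors converge, and $\tilde\Upsilon\to\Upsilon$ uniformly. The functional $\mathcal E$ is convex and continuous in $((Y_{t_n},P_{t_n})_n,H)$, hence weakly lower semicontinuous. Taking the infimum over $\nu$ proves~\eqref{est}.

For (a), let $\nu$ be the unit mass at $h$. For (b), let $\nu$ have mass $p2^{j+1}/N$ at $T2^{-jp}$ for $0\le j\le\lceil\log_2N\rceil$. If $t\in I_n$ and $T-t=Ts^p$, then $t_{n+1}-t\le\min(Ts^p,pTs^{p-1}/N)$. Among the atoms with $s\le2^{-j}$, the one with the largest $j$ already ensures~\eqref{nu}. The bound follows because $\sum_j2^{j(1-p\alpha)}<\infty$.
\end{proof}

Under the hypotheses of~\cite{KT}, both $g$ and $\nabla g$ are Lipschitz. The terminal terms and $\Upsilon(h)$ are then $O(h)$. With exact training, \eqref{est} becomes~\eqref{old} with $\sum_nh_n\eps_n^\gamma$ in place of $\sum_n\eps_n^\gamma$. In general, $\Upsilon(h)\to0$ by martingale convergence, and the terminal terms tend to zero whenever $\nabla g$ is continuous outside a null set.

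For fixed $L,K,T,\omega_1$, the dimension appears explicitly only in the polynomial factor $M^4$. If $L$, $K$ or $\omega_1$ varies with $d$, as for the weight $\omega_1=1/(d+1)$ used in the experiments of~\cite{KT}, then $C$ varies accordingly.

\section{Examples}\label{s6}
\subsection{Option pricing with different interest rates and time-dependent volatility}
Examples 1, 2 and 4 of~\cite{KT} are solved in logarithmic prices. There, $a$ and $b$ are Lipschitz functions of time only. The driver is either linear in $(y,z)$ or, with a scalar volatility $b$, linear plus
\[
(R_2-R_1)\max\Big(\frac1b\sum_kz_k-y,\,0\Big).
\]
Thus AY holds with $K=0$, whichever slope in $[0,1]$ is assigned to the maximum at its kink. The payoffs are geometric basket calls and call spreads on a maximum. Each is $C^2$ outside finitely many hyperplanes, with first and second derivatives of at most exponential growth.

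\begin{proposition}
In these examples, let $t_n=T-T(1-n/N)^p$ with $p>2$. For all large $N$,
\[
\mathcal E\le C'\Big\{\frac1N+N\sum_n(\eps_n^y+\eps_n^z+\eps_n^\opt)+\frac1N\sum_n\eps_n^\gamma\Big\},
\]
where $C'$ depends on the data, the weights and $p$, but not on $N$.
\end{proposition}
\begin{proof}
Let $X'$ be $X_{T-\ell}$ or $X_N^\Delta$, and put $\kappa=\|X_T-X'\|$. The pair $(X_T,X')$ is Gaussian. We show that
\begin{equation}\label{kink}
\|\nabla g(X_T)-\nabla g(X')\|^2\le C'\kappa .
\end{equation}
The event that the segment $[X_T,X']$ meets none of the hyperplanes contributes $O(\kappa^2)$. If the segment meets a given hyperplane, the signed distance $\zeta$ from $X_T$ to that hyperplane satisfies $|\zeta|\le|X_T-X'|$. Given $\zeta=s\in[-1,1]$, the exponential moments of $(X_T,X')$ are bounded, and $X_T-X'$ has $L^4$ norm $O(\kappa)$. By the Cauchy--Schwarz and Markov inequalities, the conditional contribution is $O(\min(1,\kappa^2/s^2))$. Since $\zeta$ has a bounded density, this integrates to $O(\kappa)$. The same two inequalities bound the contribution of $|\zeta|>1$ by $O(\kappa^2)$. This proves~\eqref{kink}.

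Taking $X'=X_{T-\ell}$ gives $\Upsilon(\ell)\le C'\sqrt\ell$. Since $a,b$ are Lipschitz in time, $\|X_T-X_N^\Delta\|\le C'h$, so both terminal terms are $O(h)$. Apply Theorem~\ref{main}(b) with $\alpha=1/2$, and note that $h\le pT/N$.
\end{proof}

\subsection{Sharpness of the rates}
Take $d=1$, $X=W$ and $f=0$. For $g(x)=x^3/6$ we have $\Gamma_t=W_t$. Every $\mathcal F_{t_n}$-measurable approximation on $I_n$ then gives $\mathcal E\ge\frac12\sum_nh_n^2\ge T^2/(2N)$. Hence no choice of partition improves the order $1/N$.

For $g(x)=x^+$, the process $\Gamma$ is a martingale on $[0,T)$, and $\|\Gamma_t\|^2=(2\pi)^{-1}(T^2-t^2)^{-1/2}$. On a uniform partition,
\[
\mathcal E\ge\int_{T-h}^T\big(\|\Gamma_t\|^2-\|\Gamma_{T-h}\|^2\big)dt\sim\frac{\sqrt h}{2\pi\sqrt{2T}} .
\]
This is of the same order as $\Upsilon(h)$. Thus Theorem~\ref{main}(a) is sharp, and uniform grids cannot attain the rate in (b).

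\subsection{Lipschitz continuity of the driver is not enough}
The proof of Theorem~\ref{main} uses~\eqref{sub} only through Section~\ref{s3}. The next result shows that some such condition is needed.

\begin{proposition}
Let $d=T=1$, $X=W$, $g(x)=x^2/2$ and $t_n=n/N$. There are piecewise smooth $2$-Lipschitz drivers $f_N(z)$, with right derivatives $F_N$, that have the following property. Run the scheme over all Borel functions of at most exponential growth, with $\eps_n^\opt\le N^{-3}$. Then the expression in braces in~\eqref{est} is $O(1/N)$, but $\liminf_N\mathcal E>0$.
\end{proposition}
\begin{proof}
Let $\Phi$ be $1$-periodic, with $\Phi(s)=s+s^2-5/6$ on $[0,1)$. Its mean is zero. Put $f_N(z)=h\int_0^{z/h}\Phi$, so that $|f_N|\le2h$ and $F_N(z)=\Phi(z/h)$. The map $\Psi(s)=s-\Phi(s)$ is a bijection of $\R$. The function $\Psi^{-1}(s)-s$ is periodic, piecewise continuous, and has mean $1/3$. It therefore has a Lipschitz $1$-periodic minorant $\Theta$ with mean $1/4$.

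The terminal and approximation errors vanish, and $\Upsilon(\ell)=\ell$. This proves the first claim.

The construction of $\Gamma$ in Section~\ref{s23} needs only a Lipschitz driver. For its smooth problems, \eqref{dyn} and Lemma~\ref{ibp} show that $\zeta=P-W$ satisfies
\[
\|\zeta_t\|^2+\int_t^1\|H_s-1\|^2ds\le\|\zeta_1\|^2+Ch\int_t^1\big(s^{-1/2}\|\zeta_s\|+\|H_s-1\|\big)ds .
\]
Hence, as $N\to\infty$, the exact triple tends to $(Y^0,W,1)$ in the norms defining $\mathcal E$, where $Y_t^0=(W_t^2+1-t)/2$.

Suppose that $\mathcal E\to0$ along a subsequence. Write $\av{\xi}^2=h\sum_n\|\xi_n\|^2$. Define $e_n$ and $v_n$ as in Step~1, but relative to the martingales $(Y^0,W)$. Then $\max_n\|e_n\|\to0$ and $\av{\Gamma^\Delta-1}\to0$. Let $R_n$ be the trained residuals and put $\alpha=\av{R/h}$. Since $e_N=0$, Bessel's inequality and telescoping give
\begin{equation}\label{cex}
\av{B-W}^2+\av{G-1}^2\le\sum_nv_n\le2\max_n\|e_n\|\sum_n\|e_n-\bar e_n\|=o(1)(1+\alpha).
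\end{equation}

Use~\eqref{comp} with $Z'=h\Psi^{-1}(\bar Z_n/h)$, $Y'=\bar Y_n+hf_N(Z')$ and $U'=\Gamma_n^\Delta$. For this choice,
\[
|R'|\le2h|\Gamma_n^\Delta-1|,\qquad|Z'-\bar Z_n|\le2h,\qquad|Z'-Z_n^\Delta|\le|R_n|+2h(1+|\Gamma_n^\Delta|).
\]
Summing over $n$ and using~\eqref{cex}, we find $\alpha^2\le o(1)(1+\alpha)^{3/2}$. So $\alpha\to0$ and $\av{G-1}\to0$.

It follows that $\Psi(Z_n^\Delta/h)=\bar Z_n/h+\varrho_n$ with $\av{\varrho}\to0$. By the choice of $\Theta$,
\[
Z_n^\Delta-\bar Z_n\ge h\Theta(\bar Z_n/h)-Ch|\varrho_n| .
\]
As a function of $W_{t_n}$, the variable $\bar Z_n$ has derivative $G_n$. Since $\Theta-1/4$ has a bounded primitive, Gaussian integration by parts gives $\E[(\Theta(\bar Z_n/h)-1/4)G_n]=O(h/\sqrt{t_n})$ for $n\ge1$. Therefore
\[
Z_0^\Delta=\sum_n\E[Z_n^\Delta-\bar Z_n]\ge\tfrac14-o(1).
\]
This contradicts $\|e_0\|\to0$.
\end{proof}

\section{Conclusions}\label{s7}
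The DLBDP scheme differentiates the driver, but it retains its order of convergence for $(Y,Z,\Gamma)$ when the driver has convex or concave kinks. Kinks in the payoff can be compensated by grading the time grid, which brings the pricing examples of~\cite{KT} within the theory. Even for smooth data, the estimate gives less weight to the error of the $\Gamma$-networks and removes the explicit exponential dependence on the dimension.

As in~\cite{KT}, the diffusion coefficient does not depend on the state, and the errors of the $Y$- and $Z$-networks carry a factor $N$. Quadratic drivers are not covered. We also do not bound the network sizes or the training effort needed to make the approximation and training errors small.

\end{document}
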